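\documentclass[pre,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Fate of the satisfiability singularity under quantum and thermal fluctuations:\\
one-sided rounding in random $K$-SAT and persistence in $K$-XORSAT at weak fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the singularity at the satisfiability threshold responds to a transverse field and to temperature. Within a replica-symmetric approximation, Knysh and Smelyanskiy found the singular energy $t/|\ln t|$ at distance $t$ above the threshold. They predicted that any transverse field removes it in random $K$-SAT, and conjectured that the transition survives in dilute $p$-spin models. We prove bounds, for every $K\ge3$, on the second difference $D$ of the exact quenched free energy with respect to the clause density. With step $h$, the predicted singularity gives $D\asymp h/|\ln h|$. For $K$-SAT at zero temperature, at any positive density and in any uniform nonzero field, we show that $D\le Ch/|\ln h|^{A}$ for every $A<4K/(2K+3)$. If an arbitrarily small positive fraction of the fields is weakened at random, uniformly down to zero, then $D\le Ch^2$. In the classical model at any positive temperature $D\le Ch\exp(-|\ln h|^{1/3})$, which rules out the first-order line of the replica-symmetric theory. These are upper bounds only and do not imply analyticity. For $K$-XORSAT at zero temperature and in sufficiently weak fields we prove the opposite behavior: the transition stays exactly at the classical threshold, where $D\ge ch/|\ln h|$ for small $h$.
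\end{abstract}

\maketitle

\section{Introduction}

A transverse magnetic field turns a classical optimization problem into a quantum many-body system. For a problem with $N$ binary variables the Hamiltonian is
\begin{equation}
H=\sum_a v_a-\sum_{i=1}^N\Gamma_i\sigma_i^x ,
\label{H}
\end{equation}
where the diagonal projector $v_a$ equals $1$ when constraint $a$ is violated. Quantum annealing and the quantum adiabatic algorithm look for the classical optimum by lowering the fields slowly to zero \cite{KN,Farhi}. This makes the phase diagram of (\ref{H}) a natural object of study.

In random $K$-satisfiability ($K$-SAT) the classical problem has a phase transition of its own. When the number $\gamma$ of clauses per variable crosses a threshold $\gamma_c$, solutions disappear and the ground state energy per spin becomes positive. The transition was analyzed by the replica and cavity methods \cite{MZ,MPZ}, and its existence is now a theorem for every $K\ge3$ \cite{Friedgut,DSS,Carenini,OpenAI,Panchenko}.

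Knysh and Smelyanskiy \cite{KS} asked what becomes of this point in the $(\gamma,\Gamma)$ plane. It could be the foot of a curved phase boundary, the foot of a vertical one, or an isolated singularity. Working in the replica-symmetric and static approximations, they arrived at three statements. First, in $K$-SAT an arbitrarily weak transverse field removes the singularity. Second, a small positive temperature turns it into a line of first-order transitions; they left open whether this line is present in the exact solution. Third, they conjectured that in dilute $p$-spin models, that is in $K$-XORSAT, the boundary is vertical. Later work applied perturbation theory, solvable toy models and the quantum cavity method to related problems \cite{AKR,FSZ,JKSZ,Review}, and a cavity computation for the Potts glass found a thermal crossover \cite{KZ}. To our knowledge none of the three statements has been examined rigorously.

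In this paper we treat all three for the exact quenched free energy, with no assumption about replica symmetry or its breaking. We prove that in $K$-SAT a singularity of the predicted strength and sign cannot occur in any nonzero uniform field. With slightly inhomogeneous fields the curvature of the ground state energy is bounded above. We prove that the thermal first-order line is absent. Finally, we prove the conjecture for $K$-XORSAT with $K\ge3$.

The results for $K$-SAT fall short of the analyticity asserted in Ref.~\cite{KS}. They bound the curvature from one side, the side on which the threshold singularity lies. In an exactly uniform field the gain over the classical singularity is only a power of the logarithm.

The proof for $K$-SAT starts from the concavity of the free energy in every coupling constant. The clause density is not a coupling constant, and this is why the energy can bend upward at $\gamma_c$. We show that fluctuations allow it to be traded for one. A random formula contains every finite pendant tree with positive density. Under thermal or quantum fluctuations such trees exert tunable forces, and they can switch a clause off in small steps. The cost of a clause, which involves a global rearrangement of the system, is thereby expressed as the mean of a local operator. In $K$-XORSAT pendant trees exert no force, because of the gauge symmetry, and the threshold is protected.

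Rounding of transitions by disorder is familiar from the work of Aizenman and Wehr and its quantum extension \cite{AW,GAL}, which concern first-order transitions in low dimensions. Convexity in a coupling constant is also the tool behind the differentiability of the Parisi formula \cite{PanDiff}. Neither argument applies to the clause density. Tuning a local field with pendant trees is a standard device in the complexity of counting \cite{BGGS}. Our analysis of $K$-XORSAT uses the method of Kirkwood and Thomas \cite{KT,DK}.

The paper is organized as follows. Section~\ref{sec:results} recalls the classical threshold and states the theorems. Section~\ref{sec:coupling} derives a general bound on the curvature, and Sec.~\ref{sec:trees} collects the properties of the simplest trees. Section~\ref{sec:sat} applies them to $K$-SAT in the classical and quantum regimes. Section~\ref{sec:xor} treats $K$-XORSAT. Two technical estimates are proved in the Appendices.

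\section{The classical threshold and its connection to the present work}
\label{sec:results}

Throughout, $K\ge3$ is fixed. A literal is a variable or its negation. A clause consists of $K$ literals on distinct variables and is violated when all of them are false. The random formula has a Poisson number of clauses, with mean $\gamma N$, chosen independently and uniformly. In $K$-XORSAT the constraints are instead $v_a=\frac12(1-J_a\prod_{i\in a}\sigma_i^z)$ with independent uniform signs $J_a$. (The penalty in Ref.~\cite{KS} is $2$, which only rescales the energy.)

Let $\F(H)=-T\ln\operatorname{Tr}\ee^{-H/T}$. At $T=0$ this is the lowest eigenvalue. The quenched free energy per spin is $f_N(\gamma)=N^{-1}\E\F(H)$. Its derivative is the mean cost of one more random clause $\alpha$,
\begin{equation}
f_N'(\gamma)=\E\bigl[\F(H+v_\alpha)-\F(H)\bigr]\in[0,1].
\label{deriv}
\end{equation}
Fixing the number of clauses at $\lfloor\gamma N\rfloor$ changes $f_N$ by $O(N^{-1/2})$, so the bounds on second differences below hold in that ensemble as well.

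For classical $K$-SAT at $T=0$ the limit of $f_N$ vanishes for $\gamma\le\gamma_c$ and is positive for $\gamma>\gamma_c$ \cite{Panchenko}. The form of the onset predicted in Ref.~\cite{KS} is
\begin{equation}
f(\gamma_c+t)\sim t/|\ln t|,\qquad t\downarrow0 ,
\label{sing}
\end{equation}
up to a factor that varies more slowly than any power of the logarithm. We neither prove nor use (\ref{sing}) for $K$-SAT. It is the yardstick for our bounds. To measure the singularity without assuming that $f_N$ converges, put
\begin{equation}
D_N(\gamma,h)=f_N(\gamma+h)+f_N(\gamma-h)-2f_N(\gamma),\qquad D=\limsup_{N\to\infty}D_N .
\end{equation}
An upward jump of $f'$ gives $D\asymp h$. The onset $t/|\ln t|$ gives $D\asymp h/|\ln h|$. Bounded curvature gives $D=O(h^2)$.

\begin{theorem}[$K$-SAT]
\label{thm:sat}
Let $K\ge3$ and let $I\subset(0,\infty)$ be a compact interval. In each of the following cases there is a constant $C$ such that the bound holds whenever $\gamma\pm h\in I$ and $0<h\le\frac12$.

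(a) Let $T=0$ and $\Gamma_i=\Gamma>0$ for all $i$, and fix $A<4K/(2K+3)$. Then $D(\gamma,h)\le Ch/|\ln h|^{A}$.

(b) Let $T=0$ and let the fields be independent with a common law $\mu$ on $[0,\Gamma]$, $\Gamma>0$. Suppose that $\mu$ dominates $p$ times the uniform law on $[0,\Gamma]$ for some $p>0$. Then $D(\gamma,h)\le Ch^2$.

(c) Let $T>0$ and $\Gamma_i=0$ for all $i$. Then $D(\gamma,h)\le Ch\exp(-|\ln h|^{1/3})$.
\end{theorem}

Since $4K/(2K+3)\ge4/3$, each case excludes the singularity (\ref{sing}). Case (b) includes a uniform field in which a fraction $p$ of the sites is weakened at random. It says that $f-C\gamma^2/2$ is concave on $I$ for every limit point $f$ of $f_N$. The first-order line of Ref.~\cite{KS} arises by taking the larger of two crossing branches, so that $f'$ jumps upward across it. By (c), the exact free energy has no such jump at any $T>0$.

For $K$-XORSAT let $\gamma_c$ denote its own satisfiability threshold. Let $f_N^{\rm cl}$ be the mean ground state energy per spin at zero field. Let $f_N^+$ be that of the unfrustrated model, with the same hypergraph and fields and with all $J_a=1$.

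\begin{theorem}[$K$-XORSAT]
\label{thm:xor}
For every $K\ge3$ there are $\Gamma_0,c,C>0$ with the following property. Let $T=0$ and let the fields be independent with any common law on $[0,\Gamma]$, where $\Gamma\le\Gamma_0$; a uniform field is allowed. Then for $0\le\gamma\le2$
\begin{equation}
(1-5K\Gamma)f_N^{\rm cl}\le f_N-f_N^+\le f_N^{\rm cl},\qquad |(f_N^+)''|\le C .
\label{xor}
\end{equation}
The difference $f_N-f_N^+$ tends to $0$ for $\gamma\le\gamma_c$ and stays bounded away from $0$ for each $\gamma>\gamma_c$. For all small $h$,
\begin{equation}
\liminf_{N\to\infty}D_N(\gamma_c,h)\ge ch/|\ln h| .
\end{equation}
\end{theorem}

\section{Clause density as a coupling constant}
\label{sec:coupling}

We write $\langle\cdot\rangle_H$ for the Gibbs average. At $T=0$ it is the normalized trace over the ground space. The functional $\F$ is concave, and
\begin{equation}
\langle R\rangle_{H+R}\le\F(H+R)-\F(H)\le\langle R\rangle_H .
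\label{bog}
\end{equation}
In particular $\F$ changes by at most $\|R\|$. Along a Lipschitz path $H(s)$ its derivative is $\langle H'(s)\rangle$ almost everywhere. From now on, constants may depend on $K$, $I$, $T$ and the law of the fields, but not on $N$, $h$ or the size of the trees.

\subsection{Probes}

To \emph{attach} a clause to a literal $\ell$ means to add the clause $\ell\vee z_1\vee\dots\vee z_{K-1}$ with new variables $z_j$. A \emph{tree on $\ell$} is made by attaching one clause to $\ell$, and then finitely many clauses to literals of the variables so created.

We enlarge the disorder in two ways. First, each variable has an independent \emph{type}, which determines the law of its field. Types are needed only in case (b); in the other cases there is a single type. Second, we add an independent Poisson family of \emph{ghost} clauses with mean $N$. Ghosts do not enter $H$, and the clauses that do are called real. The whole configuration is denoted by $\omega$. Two variables are at distance $1$ if they share a real or ghost clause, and a variable in no such clause is isolated.

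Order the literals $\ell_1,\dots,\ell_K$ of a clause by the index of the variable, and let $d_k$ be the number of real clauses containing $\neg\ell_k$. A \emph{probe} $P$ for a root clause consists of three things.
\begin{enumerate}
\item Finitely many trees on the literals of the root. Their $n(P)$ new variables are called private. They are labeled, have prescribed types, and lie within distance $3$ of the root.
\item An indicator $\chi_P$ that depends only on $d_1,\dots,d_K$.
\item A Hermitian operator $O_P$ with $\|O_P\|\le C_0$, acting on one root or private variable. It may depend on the type and field of that variable.
\end{enumerate}
An \emph{occurrence} of $P$ at a real or ghost clause $a$ of $\omega$ assigns to the labels distinct variables outside $a$, of the prescribed types. The clauses of $P$ must be real clauses of $\omega$, and the assigned variables must appear in no other clause. The expected number of occurrences at a given clause tends to
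\begin{equation}
\rho_P=(2^{-K}K!\,\gamma)^{n(P)/(K-1)}\,\ee^{-K(\gamma+1)n(P)}\prod_{z\ \rm private}\Pr(\text{type of }z).
\end{equation}

Fix a finite family of probes. Put $s_a=1/\gamma$ for a real clause and $s_a=-1$ for a ghost, and define
\begin{equation}
W_a=s_a\sum_P\frac{\chi_P}{\rho_P}\sum_{\rm occurrences}O_P,\qquad
\Xi_a=\sum_P\bigl(1+n(P)\bigr)\frac{\chi_P}{\rho_P}\,\#\{\text{occurrences}\},\qquad
H^\lambda=H+\lambda\sum_aW_a .
\end{equation}
Then $\|W_a\|+\|\partial_\gamma W_a\|\le C\Xi_a$. The size of the perturbation is measured by
\begin{equation}
\Lambda=\limsup_{N\to\infty}\,\sup_{\gamma\in I}\Bigl(\frac1N\E\sum_a\Xi_a^{5/2}\Bigr)^{2/5}.
\end{equation}

\subsection{Bound on the curvature}

Let $\alpha$ be a uniform clause independent of $\omega$. Call a clause \emph{near} $\alpha$ if one of its variables is within distance $3$ of a variable of $\alpha$. Define
\begin{equation}
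H_0=H(\omega)+\lambda\sum_{a\text{ not near }\alpha}W_a(\omega).
\end{equation}
The terms in this sum do not act on the variables of $\alpha$ or on isolated variables, and do not depend on their types or fields.

Form $\omega^{P,q}$ by adding $\alpha$ to $\omega$, as a real clause if $q=1$ and as a ghost if $q=0$, and then building $P$ on it. The private variables are chosen uniformly among the isolated variables of the right types. These are decoupled in $H_0$, so they may be regarded as new spins with independent fields. The operation changes neither the $d_k$ nor the terms $W_a$ that are not near $\alpha$. Hence
\begin{equation}
H^\lambda(\omega^{P,q})=H_0+qv_\alpha+H_P+\lambda R,\qquad \|R\|\le C\,\Xi^{P,q}.
\label{decomp}
\end{equation}
Here $H_P$ is the Hamiltonian of the trees, and $R$ and $\Xi^{P,q}$ are the sums of $W_a$ and $\Xi_a$ over the clauses of $\omega^{P,q}$ near $\alpha$. We write $\langle\cdot\rangle_{P,q}$ for the average in (\ref{decomp}).

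\begin{proposition}
\label{prop}
Suppose that, uniformly in $\gamma\in I$ and $|\lambda|\le1$,
\begin{equation}
\Bigl|\E\sum_P\chi_P\bigl(\langle O_P\rangle_{P,1}-\langle O_P\rangle_{P,0}\bigr)
-\E\bigl[\F(H_0+v_\alpha)-\F(H_0)\bigr]\Bigr|
\le\eta+C_1|\lambda|\sum_{P,q}\E\chi_P\Xi^{P,q}+o(1)
\label{meas}
\end{equation}
as $N\to\infty$. Then $D(\gamma,h)\le2\eta h+C(1+\Lambda)^2h^2$, where $C$ depends only on $K$, $I$, $C_0$ and $C_1$.
\end{proposition}

\begin{proof}
Let $\Phi$ be a function of a configuration with a marked root and occurrence. The Mecke formula for Poisson processes \cite{LP} gives
\begin{equation}
\frac1N\E\sum_{a}\frac{|s_a|}{\rho_P}\sum_{\rm occurrences}\Phi=\E\bigl[Z_P\,\Phi(\omega^{P,q})\bigr],
\label{mecke}
\end{equation}
where $a$ runs over real clauses for $q=1$ and over ghosts for $q=0$. The factor $Z_P$ is the number of admissible choices of private variables, multiplied by the intensities of the clauses of $P$ and divided by $\rho_P$. It is bounded. It tends to $1$ in probability, by the law of large numbers for isolated variables. We may therefore drop it, with error $o(1)$, whenever $\Phi$ is bounded by a polynomial in the size of a fixed-radius neighborhood of the root. Such sizes have all moments bounded uniformly in $N$.

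Let $b_a$ be the number of clauses near $a$. Nearness is symmetric. So (\ref{mecke}) and H\"older's inequality give
\begin{equation}
\sum_{P,q}\E\chi_P\Xi^{P,q}\le\frac CN\E\sum_a\sum_{a'\text{ near }a}\Xi_a\Xi_{a'}+o(1)
\le\frac CN\E\sum_a\Xi_a^2b_a+o(1)\le C\Lambda^2+o(1).
\label{second}
\end{equation}
In the same way, the sum of $\Xi_a$ over the clauses near $\alpha$ has mean at most $C\Lambda+o(1)$, both in $\omega$ and in $\omega+\alpha$.

Now let $\phi(\gamma,\lambda)=N^{-1}\E\F(H^\lambda)$, and differentiate it along a line on which $\gamma+\lambda$ is constant. There are three contributions.
\begin{itemize}
\item The change of $\lambda$ contributes $N^{-1}\E\langle\sum_aW_a\rangle$. By (\ref{mecke}) this is the first term in (\ref{meas}), up to $o(1)$.
\item The change of the clause intensity contributes, with the opposite sign, $\E[\F(H^\lambda(\omega+\alpha))-\F(H^\lambda(\omega))]$. This is the second term in (\ref{meas}), up to $C|\lambda|\Lambda+o(1)$.
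\item The dependence of $W_a$ on $\gamma$ contributes at most $C|\lambda|\Lambda+o(1)$.
\end{itemize}
By (\ref{meas}) and (\ref{second}) the derivative has modulus at most $\eta+C(1+\Lambda)^2|\lambda|+o(1)$. Integrating from $\lambda=0$ to $\lambda=\pm h$ yields
\begin{equation}
|f_N(\gamma\pm h)-\phi(\gamma,\pm h)|\le\eta h+C(1+\Lambda)^2h^2+o(1).
\end{equation}
Finally, concavity of $\F$ gives $\phi(\gamma,h)+\phi(\gamma,-h)\le2\phi(\gamma,0)=2f_N(\gamma)$.
\end{proof}

A crude estimate of $\Lambda$ will suffice in cases (a) and (c). Suppose that every probe has at most $n\ge2$ private variables, and let $\Delta_a$ be the total degree of the variables of $a$. An occurrence can be chosen clause by clause, with at most $C(\Delta_a+n)$ choices each time. Also $\rho_P^{-1}\le C^n$, and the $s$-th moment of a Poisson variable is at most $(Cs)^s$. Hence
\begin{equation}
\Lambda\le(\text{number of probes})\times\exp(Cn\ln n).
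\label{crude}
\end{equation}

\section{Effective fields produced by pendant trees}
\label{sec:trees}

When the variable of $\ell$ is frozen, a tree on $\ell$ decouples from everything else. Its \emph{bias} is its free energy with $\ell$ false minus its free energy with $\ell$ true. The bias lies in $[0,1]$. It vanishes at $T=\Gamma=0$, since the tree can then always be satisfied.

A \emph{leaf} on $\ell$ is a single attached clause. The \emph{tuner} of order $m\ge0$ on $\ell$ is a clause $\ell\vee u\vee z_1\vee\dots\vee z_{K-2}$ together with $m$ leaves on $u$. We denote its bias by $w_m$, so that $w_0$ is the bias of a leaf.

\begin{lemma}
\label{lem:pin}
Let $T=0$.

(i) Let $S$ be a set of literals on distinct variables. Suppose that these variables enter the Hamiltonian only through clauses and through their own fields, which are at most $\Gamma$. Suppose that each $\ell\in S$ carries trees, containing no other variable of $S$, whose total bias exceeds the number of clauses containing $\neg\ell$ by at least $\Delta>0$. Then in any ground state all literals of $S$ are false with probability at most $(|S|!)^2(\Gamma/\Delta)^{2|S|}$.

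(ii) Let all fields of a formula lie in $[\Gamma/2,\Gamma]$. In its ground state, any prescribed values of a set $S$ of variables have probability at least $\prod_{i\in S}c(1+\deg i)^{-2}$.
\end{lemma}

\begin{proof}
(i) Let $\psi$ be a ground state with energy $E$, and let $n_S$ be the projector on which all literals of $S$ are false. On the range of $n_S$ these variables are frozen. Making one $\ell\in S$ true gains the total bias of its trees and loses at most the number of clauses containing $\neg\ell$. The resulting energy is at least $E$. So $n_S(H-E)n_S\ge\Delta n_S$. The eigenvalue equation reads
\[
n_S(H-E)n_S\psi=\sum_{\ell\in S}\Gamma_\ell\,\sigma_\ell^x(1-n_\ell)\,n_{S\setminus\ell}\,\psi .
\]
Thus $\Delta\|n_S\psi\|\le\Gamma\sum_\ell\|n_{S\setminus\ell}\psi\|$, and the claim follows by induction.

(ii) The ground state $\psi$ is positive. Let $V=\sum_av_a$, and let $\sigma^i$ be the configuration $\sigma$ with spin $i$ flipped. Choose $\sigma$ to minimize $r=\psi(\sigma^i)/\psi(\sigma)$, so that $r\le1$. By minimality, $\psi(\sigma^{ij})/\psi(\sigma^i)\ge\psi(\sigma^j)/\psi(\sigma)$ for $j\ne i$. Subtract the eigenvalue equation $V(\sigma)-E=\sum_j\Gamma_j\psi(\sigma^j)/\psi(\sigma)$ from the one at $\sigma^i$. This gives $\deg i\ge\Gamma_i(1/r-r)$, hence $r\ge\Gamma_i/(\Gamma_i+\deg i)$. Given all other spins, each value of spin $i$ therefore has probability at least $r^2/2$.
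\end{proof}

Suppose that $T=0$ and the fields lie in $[\Gamma/2,\Gamma]$. By (\ref{bog}) and part (ii), a clause on $K-1$ or $K-2$ otherwise free spins costs at least a constant $w>0$. In particular $w_0\ge w$. The same argument gives $w_m\ge c(1+m)^{-2}$. The upper inequality in (\ref{bog}) and part (i) with $S=\{u\}$ give $w_m\le(\Gamma/mw)^2$. Thus
\begin{equation}
w_m\asymp(1+m)^{-2}\qquad(T=0).
\label{wq}
\end{equation}
In the classical model a direct summation gives
\begin{equation}
w_m=-T\ln\Bigl[1-\frac{(1-\ee^{-1/T})\,2^{2-K}}{1+\ee^{mw_0/T}}\Bigr]\asymp\ee^{-mw_0/T}\qquad(T>0).
\label{wc}
\end{equation}

\begin{lemma}
\label{lem:tune}
In cases (a) and (c), for $b\ge0$ and $0<\varepsilon\le\frac12$ there are $O(b+|\ln\varepsilon|)$ tuners whose total bias is within $\varepsilon$ of $b$. Their orders are $O(\varepsilon^{-1/2})$ in case (a) and $O(|\ln\varepsilon|)$ in case (c).
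\end{lemma}

\begin{proof}
Start with remainder $b$. While the remainder exceeds $\varepsilon$, subtract the first $w_m$ that does not exceed it. By (\ref{wq}) and (\ref{wc}) the ratios $w_{m+1}/w_m$ are bounded below. So each step removes either $w_0$ or a fixed fraction of the remainder. Every bias used is at least $c\varepsilon$, which bounds the orders.
\end{proof}

\section{Rounding of the singularity in random $K$-SAT}
\label{sec:sat}

We now construct probes that satisfy (\ref{meas}). In each regime the plan is the same. We add trees until they force $\alpha$ to be satisfied, so that its presence no longer matters. We then read off the work done along the way, with and without $\alpha$, from local observables.

\subsection{Classical regime ($\Gamma=0$, $T>0$)}

Let $\nu$ be the indicator that the first literal $\ell_1$ of $\alpha$ is false, and let $B$ be a large integer. Integration over a longitudinal field gives
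\begin{equation}
\F(H_0+v_\alpha)-\F(H_0)=\bigl[\F(H_0+v_\alpha+B\nu)-\F(H_0+B\nu)\bigr]
-\int_0^B\bigl(\langle\nu\rangle_{H_0+v_\alpha+b\nu}-\langle\nu\rangle_{H_0+b\nu}\bigr)\dd b .
\label{thermal}
\end{equation}
By (\ref{bog}) the bracket lies between $0$ and $\langle\nu\rangle_{H_0+B\nu}\le\ee^{(d_1-B)/T}$. Its mean is $O(\ee^{-B/T})$.

Put $\varepsilon=1/\lceil\ee^{B/T}\rceil$. For each $b=\varepsilon,2\varepsilon,\dots,B$ take the probe consisting of the tuners of Lemma~\ref{lem:tune} on $\ell_1$, with $\chi_P=1$ and $O_P=-\varepsilon\nu$. All operators are diagonal, and summing over the private spins turns $H_P$ into a field within $\varepsilon$ of $b$. This inaccuracy and the term $\lambda R$ change $\langle\nu\rangle$ by at most $(\varepsilon+|\lambda|\|R\|)/T$. Each of the two averages in (\ref{thermal}) is monotone in $b$, so its Riemann sum has error at most $\varepsilon$. Hence (\ref{meas}) holds with $\eta=O(B\ee^{-B/T})$.

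The probes have $O(B^2)$ variables, so (\ref{crude}) gives $\Lambda\le\exp(CB^2\ln B)$. Choose $B=\lceil|\ln h|^{2/5}\rceil$. Proposition~\ref{prop} then proves Theorem~\ref{thm:sat}(c) for small $h$. For the remaining $h$ it is enough that $D\le h$, by (\ref{deriv}).

\subsection{Quantum regime with inhomogeneous fields ($T=0$)}

Here a clause can be switched off exactly, because a spin with zero field does not fluctuate. Split $\mu$ into three types. Type $U$ has probability $p/2$ and a field uniform on $[0,\Gamma]$. Type $G$ has probability $p/4$ and a field uniform on $[\Gamma/2,\Gamma]$; call this law $\mu_G$. The third type carries the rest of $\mu$.

A \emph{pin} on $\ell$ is a clause $\ell\vee y_1\vee\dots\vee y_{K-1}$ together with $m$ leaves on each $\neg y_j$, all new variables being of type $G$. Freeze $\ell$ to false. By Lemma~\ref{lem:pin}(i), each $y_j$ is then true with probability at most $[\Gamma/(mw-1)]^2$. By (\ref{bog}) we can fix $m$ so that the bias of a pin is always at least $9/10$.

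Let $d=\min_kd_k$. Let $\ell$ be the first literal of $\alpha$ attaining the minimum, and let $x$ be its variable. Build $B=\lceil10d/9\rceil$ pins on $\ell$, one clause at a time. Let $P_j$ consist of the first $j$ clauses, $0\le j\le J$, and let $z_j$ be one of the variables created at step $j$. Define
\begin{equation}
G_j^q=\F(H_0+qv_\alpha+H_{P_j}),\qquad
\delta_j^q=G_j^q-G_j^q\big|_{\Gamma_{z_j}=0},\qquad
\delta_*^q=G_J^q-G_J^q\big|_{\Gamma_x=0}.
\end{equation}

With $\Gamma_{z_j}=0$, the variable $z_j$ satisfies the last clause at no cost. So $G_j^q-G_{j-1}^q-\delta_j^q$ depends only on the new fields, and not on $q$. With $\Gamma_x=0$, the value of $x$ is conserved. The completed pins have total bias at least $d$, so it is optimal to make $\ell$ true, for both values of $q$. Therefore $G_J^q|_{\Gamma_x=0}$ does not depend on $q$ either. Together these facts give the exact identity
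\begin{equation}
\F(H_0+v_\alpha)-\F(H_0)=(\delta_*^1-\delta_*^0)-\sum_{j=1}^J(\delta_j^1-\delta_j^0).
\label{exact}
\end{equation}

Each $\delta$ is the integral of a transverse magnetization, and spins of type $U$ sample the whole range of integration. To measure $\delta_j$, use the probe $P_j$ with $z=z_j$ given type $U$. To measure $\delta_*$, use $P_J$. The respective observables are
\begin{equation}
O=\Gamma\,\mu_G\bigl((\Gamma_z,\Gamma]\bigr)\,\sigma_z^x,\qquad
O=-\frac{2\Gamma}{p}\,\mathbf 1\{x\text{ has type }U\}\,\mu\bigl((\Gamma_x,\Gamma]\bigr)\,\sigma_x^x .
\end{equation}
The indicator $\chi_P$ specifies the value of $d$ and the position of $\ell$ in $\alpha$. We include all $d\le d_{\max}$.

Average the first observable over $\Gamma_z=u$, with everything else fixed. The result is
\[
\int_0^\Gamma\mu_G\bigl((u,\Gamma]\bigr)\langle\sigma_z^x\rangle_u\,\dd u=\int\mu_G(\dd t)\int_0^t\langle\sigma_z^x\rangle_u\,\dd u .
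\]
Without the term $\lambda R$, the inner integral would be $-\delta_j^q$ at $\Gamma_z=t$. The operator $R$ depends on $u$ only through bounded monotone coefficients of $\sigma^x_z$. So its norm and its total variation in $u$ are at most $C\Xi^{P,q}$, a quantity that does not depend on $u$. By (\ref{bog}), applied along a fine partition of $[0,t]$, the inner integral is $-\delta_j^q+O(|\lambda|\Xi^{P,q})$.

The same computation applies to the second observable, because the choice of $x$ does not involve its type or field. It yields the mean of $\delta_*^q$. By (\ref{exact}), condition (\ref{meas}) holds with $\eta=\sup_{\gamma\in I}\lim_N\Pr(d>d_{\max})$, and with $C_0$ and $C_1$ independent of $d_{\max}$.

It remains to bound $\Lambda$ independently of $d_{\max}$. Let $d'$ be the number of real clauses that contain one of the literals of the root $a$. The first clause of each pin must be one of these. Once it is chosen, the rest of the pin can be labeled in a bounded number of ways. Since $\rho_P^{-1}\le C^B$, we get $\Xi_a\le[C(1+d')]^{B+1}$.

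At a typical root, $d_1,\dots,d_K$ and $d'$ are asymptotically independent Poisson variables, apart from the contribution of $a$ itself to $d'$. All $K$ numbers $d_k$ are at least $d$ with probability at most $(C^d/d!)^K$. Hence
\begin{equation}
\Lambda^{5/2}\le\sum_{d\ge0}C^{d+1}\,(d!)^{-K}\,(d+1)^{25d/9+5}.
\end{equation}
The series converges because $25/9<3\le K$. Applying Proposition~\ref{prop} and letting $d_{\max}\to\infty$ proves Theorem~\ref{thm:sat}(b).

\subsection{Quantum regime with a uniform field ($T=0$)}

In a uniform field no spin is classical, but a spin with many leaves is nearly so. The \emph{coat} of size $L$ on a variable $y$ consists of $L$ leaves on $y$ and $L$ leaves on $\neg y$. Let $H_{\rm coat}$ be the sum of these clauses and of the field terms of $y$ and of the leaf variables. The following estimate is proved in Appendix~\ref{app:coat}.

\begin{lemma}
\label{lem:coat}
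Let $H'$ commute with $\sigma_y^z$ and not act on the leaf variables of the coat. Let $H'_\pm$ be its restrictions to the two values of $y$. For large $L$,
\begin{equation}
0\le\F(H'+H_{\rm coat})-\min_\pm\F(H'_\pm)-\F(H_{\rm coat})\le C\,\frac{1+\|H'_+-H'_-\|}{L^2}.
\end{equation}
\end{lemma}

Put $\varepsilon=L^{-2}$. For $b\in[0,2]$, the \emph{switch} $S(b)$ on $\ell$ has three parts: a clause $\ell\vee y\vee z_1\vee\dots\vee z_{K-2}$, a coat of size $L$ on $y$, and tuners on $\neg y$ with total bias within $\varepsilon$ of $b$. By Lemma~\ref{lem:tune} it has $O(\ln L)$ tuners and $O(L\ln L)$ variables, all within distance $3$ of $\ell$.

Add a switch to any system. If $y$ is true, the tuners cost about $b$. If $y$ is false, the shortened clause $\ell\vee z_1\vee\dots\vee z_{K-2}$ is active. Let $\kappa\in[0,1]$ be the cost of that clause in the given system. Let $\pi_y$ be the projector on which $y$ is true. By Lemma~\ref{lem:coat}, adding $S(b)+t\pi_y$ with $|t|\le1$ changes the ground state energy by
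\begin{equation}
\theta(b)+\min(b+t,\kappa)+O(\varepsilon\ln L),
\label{switch}
\end{equation}
where $\theta(b)$ depends only on the switch. This formula has two uses.

First, a switch measures $\kappa$. Let $b\in[0,1]$ and include the perturbation $\lambda R$, which adds $|\lambda|\|R\|$ to the error in (\ref{switch}). Apply (\ref{bog}) to the perturbation $t\pi_y$ with $t=\kappa-b$. This gives
\[
\bigl|\langle\pi_y\rangle-\mathbf 1\{b<\kappa\}\bigr|\le\frac{C\varepsilon\ln L+2|\lambda|\|R\|}{|\kappa-b|}.
\]
Sum over $b=\varepsilon,2\varepsilon,\dots,1$. At most two of these points are closer than $\varepsilon$ to $\kappa$. Therefore
\begin{equation}
\varepsilon\sum_b\langle\pi_y\rangle_{S(b)}=\kappa+O\Bigl(\varepsilon\ln^2L+|\lambda|\sum_b\|R_b\|\Bigr).
\label{read}
\end{equation}

Second, the switch $S(2)$ installs the shortened clause. Its cost is $\theta(2)+\kappa+O(\varepsilon\ln L)$. If the variable of $\ell$ is frozen, then $\kappa=0$ for $\ell$ true and $\kappa\ge w$ for $\ell$ false. So the bias of $S(2)$ is at least $w/2$ for large $L$.

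Add $B$ copies of $S(2)$ to each literal of $\alpha$, one at a time. Let $H_j$ be $H_0$ together with the first $j$ of them, $0\le j\le KB$. Let $\kappa_j^q$ be the value of $\kappa$ for the $j$-th switch in the system $H_{j-1}+qv_\alpha$. The constants $\theta(2)$ cancel between $q=1$ and $q=0$, and we obtain
\begin{equation}
\F(H_0+v_\alpha)-\F(H_0)=\bigl[\F(H_{KB}+v_\alpha)-\F(H_{KB})\bigr]-\sum_{j=1}^{KB}(\kappa_j^1-\kappa_j^0)+O(B\varepsilon\ln L).
\label{uniform}
\end{equation}
The bracket lies between $0$ and $\langle v_\alpha\rangle_{H_{KB}}$. If all $d_k\le wB/4$, Lemma~\ref{lem:pin}(i) applies to the $K$ literals of $\alpha$ with $\Delta=wB/4$, and the bracket is $O(B^{-2K})$. The complementary event has probability exponentially small in $B$.

For each $j$ and each $b=\varepsilon,\dots,1$, take the probe made of the first $j-1$ switches and of $S(b)$ in place of the $j$-th. Set $\chi_P=1$ and $O_P=-\varepsilon\pi_y$. By (\ref{read}) and (\ref{uniform}), condition (\ref{meas}) holds with
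\[
\eta=O\bigl(B^{-2K}+BL^{-2}\ln^2L\bigr).
\]
Choose $L=\lceil B^{K+1/2}\rceil$, so that $\eta=O(B^{-2K}\ln^2B)$. There are $KBL^2$ probes, each with $O(B^{K+3/2}\ln B)$ variables. By (\ref{crude}), $\Lambda\le\exp(CB^{K+3/2}\ln^2B)$.

Finally let $B=\lceil|\ln h|^{\zeta}\rceil$ with $0<\zeta<2/(2K+3)$ and $2K\zeta>A$. For small $h$ we then have $(1+\Lambda)^2h\le h^{1/2}$ and $\eta\le|\ln h|^{-A}$. Proposition~\ref{prop} proves Theorem~\ref{thm:sat}(a).

\section{Small transverse field regime of $K$-XORSAT}
\label{sec:xor}

\subsection{Energy of frustration}

The first part of (\ref{xor}) holds for every instance, whatever its degrees.

\begin{proposition}
\label{prop:frust}
Consider a $K$-XORSAT instance with fields $0\le\Gamma_i\le\Gamma\le1/(20K)$. Let $j$ be its minimum number of violated constraints. Let $E_J$ be its ground state energy, and $E_+$ the ground state energy with all signs equal to $1$. Then $(1-5K\Gamma)j\le E_J-E_+\le j$.
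\end{proposition}

\begin{proof}
We pass to dual variables on the constraints, as was done for regular instances in Ref.~\cite{FarhiXOR}. Identify sets of constraints with vectors over $\mathbb F_2$, and let $\partial i$ be the set of constraints containing $i$. The set $n$ of violated constraints ranges over a coset $\mathcal C_J$ of the span $\mathcal C_+$ of the $\partial i$.

There is a nonnegative ground state. Averaging it over the spin flips that preserve all parities gives a ground state that depends only on $n$. Represent $n$ by the character $\tau_n=\prod_{a\in n}\tau_a$ of new signs $\tau_a=\pm1$. Then $E_J$ is the lowest eigenvalue of
\begin{equation}
\tilde H=\frac12\sum_a(1-F_a)-\sum_i\Gamma_i\tau_{\partial i}
\end{equation}
on the span of $\{\tau_n:n\in\mathcal C_J\}$, where $F_a$ flips $\tau_a$.

Following Refs.~\cite{KT,DK}, we look for an eigenfunction $\ee^g$ with $g=\sum_{n\in\mathcal C_+\setminus0}g_n\tau_n$. Put $g^a=\sum_{n\ni a}g_n\tau_n$, so that $F_ag=g-2g^a$, and let $r(x)=\frac12(\ee^{-2x}-1+2x)$. Write $[\cdot]_n$ for the coefficient of $\tau_n$. The equation $\tilde H\ee^g=E\ee^g$ becomes
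\begin{equation}
|n|g_n=\Bigl[\sum_i\Gamma_i\tau_{\partial i}+\sum_ar(g^a)\Bigr]_n\quad(n\ne0),\qquad
E=-\sum_{i:\,\partial i=0}\Gamma_i-\sum_a[r(g^a)]_0 .
\label{KT}
\end{equation}

Use the norm $\|g\|=\max_b\sum_{n\ni b}|n||g_n|$. If a product of characters contains $\tau_b$, then so does one of its factors. Hence for any $k$ functions $g_1,\dots,g_k$ of the above form,
\[
\sum_a\sum_{n\ni b}\bigl|[g_1^a\cdots g_k^a]_n\bigr|\le k\|g_1\|\cdots\|g_k\| .
\]
It follows that the map defined by (\ref{KT}) sends the ball of radius $\varrho$ into the ball of radius $K\Gamma+\varrho(\ee^{2\varrho}-1)$. Its Lipschitz constant there is at most $(1+2\varrho)\ee^{2\varrho}-1$. For $\varrho=2K\Gamma\le1/10$ it is therefore a contraction of that ball, and (\ref{KT}) has a solution with $\|g\|\le2K\Gamma$.

Multiplication by $\ee^{\pm g}$ preserves the span belonging to each coset, and
\begin{equation}
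\ee^{-g}(\tilde H-E)\ee^g\,\tau_n=|n|\tau_n+\sum_{a\in n}(\ee^{-2g^a}-1)\tau_n .
\label{conj}
\end{equation}
The coefficients of the last sum have total modulus at most $(\ee^{4K\Gamma}-1)|n|\le5K\Gamma|n|$. By Gershgorin's theorem, every eigenvalue of $\tilde H-E$ belonging to $\mathcal C_J$ is at least $(1-5K\Gamma)j$. For $\mathcal C_+$ this shows that $E=E_+$, and in general it is the lower bound.

For the upper bound take $n\in\mathcal C_J$ with $|n|=j$. By (\ref{conj}), the trial function $\ee^g\tau_n$ has energy $E+\sum_{a\in n}(\ee^g,F_a\ee^g)/(\ee^g,\ee^g)\le E+j$.
\end{proof}

The bound on $(f_N^+)''$ follows from the locality of (\ref{KT}). It is proved in Appendix~\ref{app:smooth}.

\subsection{Location and strength of the transition}

We use two classical results. Let $x$ be the largest solution of $x=1-\exp(-K\gamma x^{K-1})$, and put
\[
\varphi(\gamma)=\gamma x^K-x+K\gamma x^{K-1}(1-x).
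\]
Above the density at which $x$ becomes positive, the number of constraints in the $2$-core of the hypergraph minus the number of its variables is $N\varphi(\gamma)+o(N)$ with high probability \cite{Molloy,MRZ}. The threshold $\gamma_c<1$ is the zero of $\varphi$ in this range, and below $\gamma_c$ the instance is satisfiable with high probability \cite{DM,PS}.

Thus $f_N^{\rm cl}\to0$ for $\gamma<\gamma_c$, and also at $\gamma_c$ by (\ref{deriv}). Differentiation gives $\varphi'=x^K$. At density $\gamma_c+h$ the subspace $\mathcal C_+$ therefore has codimension at least $c_1hN$ with high probability, for some $c_1>0$. The coset $\mathcal C_J$ is uniformly distributed. Given such a hypergraph with $M\le2N$ constraints, the coset contains a vector of weight at most $\delta N$ with probability at most $2^{-c_1hN}(2\ee/\delta)^{\delta N}$. This tends to zero for $\delta=c_2h/|\ln h|$ with $c_2$ small. Hence, for small $h$,
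\begin{equation}
\liminf_{N\to\infty}f_N^{\rm cl}(\gamma_c+h)\ge c_2h/|\ln h| .
\end{equation}
Since $f_N^{\rm cl}$ is nondecreasing, (\ref{xor}) gives the assertions about $f_N-f_N^+$. It also gives $\liminf D_N(\gamma_c,h)\ge\frac34c_2h/|\ln h|-Ch^2$. This completes the proof of Theorem~\ref{thm:xor}.

\section{Conclusion}

The main result of this paper is that quantum fluctuations act differently on the thresholds of $K$-SAT and $K$-XORSAT, in the direction anticipated in Ref.~\cite{KS}. In $K$-XORSAT a weak field leaves the transition at $\gamma_c$, and the energy of frustration changes by a factor $1-O(\Gamma)$. In $K$-SAT a term $t/|\ln t|$ of the classical sign is impossible in any nonzero uniform field, at any density. The same holds in the classical model at any positive temperature, where the first-order line is a product of the replica-symmetric approximation.

The approach has several limitations. It gives no lower bound on the curvature, so it does not exclude first-order transitions at which $f'$ jumps downward. Nor does it exclude a milder singularity at $\gamma_c$, such as a jump of $f''$. The constants deteriorate quickly as $\Gamma$ or $T$ tends to zero, because the trees become large and rare. For this reason we obtain no estimate of the crossover exponent proposed in Ref.~\cite{KS}. All our statements concern the free energy, and none concerns the spectral gap.

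For future work, the most direct question is whether $D\le Ch^2$ holds in an exactly uniform field. The obstacle is visible in Lemma~\ref{lem:pin}(ii). A spin of degree $L$ takes either value with probability at least of order $L^{-2}$, while such spins have density $\ee^{-\Theta(L\ln L)}$. A second question concerns models such as NAE-SAT. There a global spin-flip symmetry makes every bias vanish, but no gauge symmetry protects the threshold, so neither of our arguments applies.

\appendix

\section{A spin with a large coat}
\label{app:coat}

We prove Lemma~\ref{lem:coat}. The lower bound is the inequality $\F(H'+H_{\rm coat})\ge\F(H')+\F(H_{\rm coat})$. For the upper bound it suffices to construct, for each $s=\pm1$, a state of $y$ and its coat with two properties. Its energy is within $O(L^{-2})$ of $\F(H_{\rm coat})$, and $\sigma_y^z\ne s$ has probability $O(L^{-2})$ in it. Its tensor product with a ground state of $H'_s$ is then the required trial state. We identify $\sigma^z_y=1$ with $y$ being true.

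Up to a constant, $H_{\rm coat}=Q-\Gamma\sigma_y^x$. For each value of $y$, the operator $Q$ is a sum of $2L$ independent leaf Hamiltonians, each shifted to have lowest eigenvalue zero. The total shift is the same for both values of $y$.

Let $Y$ be the number of leaves on $y$ whose new variables are all false, minus the same number for $\neg y$. In the ground state of an inactive leaf this event has probability $2^{1-K}$. In the ground state of an active leaf it has probability $2^{1-K}-2\delta$. Here $\delta>0$ by (\ref{bog}), since the uniform state is not a ground state of an active leaf. Call a configuration \emph{bad} if $\sigma_y^zY<\delta L$. For either value of $y$, Hoeffding's inequality shows that bad configurations have probability at most $\ee^{-2cL}$ in the product ground state of $Q$.

Let $\psi>0$ be the normalized ground state of $H_{\rm coat}$, and let $\beta$ be its probability of bad configurations. After division by the product ground state, $Q$ becomes the Dirichlet form of a product of finite irreducible reversible Markov chains of two kinds. Each satisfies a logarithmic Sobolev inequality, and such inequalities pass to products with the same constant \cite{DSC}. So the relative entropy of $\psi^2$ with respect to the product law, conditioned on $y$ and averaged over $y$, is at most $C\langle Q\rangle$. The variational inequality for entropy, applied to $cL$ times the indicator of the bad set, gives
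\begin{equation}
cL\beta\le C\langle Q\rangle+\ee^{-cL}.
\end{equation}
A trial state with $y$ frozen shows that $\langle Q\rangle\le\Gamma\langle\sigma_y^x\rangle$. Of two configurations that differ only in $y$, at least one is bad, so $\langle\sigma_y^x\rangle\le2\sqrt\beta$ by the Cauchy--Schwarz inequality. Hence $\beta=O(L^{-2})$.

Now let $\xi=\min\{1,\max(0,2sY/\delta L)\}$ and consider $\xi\psi$. By symmetry $\|\xi\psi\|^2\ge(1-\beta)/2$. Configurations with $\xi>0$ and $\sigma_y^z\ne s$ are bad, which gives the second property. The eigenvalue equation gives
\begin{equation}
\bigl(\xi\psi,[H_{\rm coat}-\F(H_{\rm coat})]\,\xi\psi\bigr)=\frac\Gamma2\sum_{\sigma,i}[\xi(\sigma)-\xi(\sigma^i)]^2\psi(\sigma)\psi(\sigma^i).
\end{equation}
One flip changes $Y$ by at most $1$. It therefore changes $\xi$ by $O(1/L)$, and for large $L$ it does so only between two bad configurations. There are $O(L)$ spins, so the right side is $O(\beta/L)$. This gives the first property.

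\section{Curvature of the unfrustrated energy}
\label{app:smooth}

The contraction argument for (\ref{KT}) also applies to the complex fields $z\Gamma_i$ with $|z|\le1/(20K\Gamma)$. It shows that $[r(g^a)]_0$ is analytic in $z$ and bounded by $1$. By Cauchy's estimate, its Taylor coefficient $\epsilon_{a,m}$ of order $m$ satisfies $|\epsilon_{a,m}|\le(20K\Gamma)^m$.

Expand (\ref{KT}) in monomials of the fields. The monomial $\prod_i\Gamma_i^{k_i}$ multiplies the single character with $n=\sum_ik_i\partial i$. Induction on the degree shows that its coefficient vanishes unless its variables form a connected set, and depends only on the constraints that meet this set. In $[r(g^a)]_0$ the set must also meet $a$. So $\epsilon_{a,m}$ depends only on the constraints within $m$ steps of $a$, where a step joins two intersecting constraints.

The isolated variables in (\ref{KT}) contribute $-\ee^{-K\gamma}\E\Gamma_1$ to $f_N^+$, which is smooth. For the remaining part, the second derivative in $\gamma$ is $N$ times the mean mixed difference of $-\sum_{a,m}\epsilon_{a,m}$ under the addition of two independent random constraints $b$ and $b'$. At order $m$, only constraints $a$ within $m$ steps of both $b$ and $b'$ contribute.

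For such an $a$ there is a path of at most $2m$ steps from $b$ to $b'$, and $a$ is joined to it by at most $m$ further constraints. By the Mecke formula, the expected number of these structures is at most $C_2^m/N$, where $C_2$ depends only on $K$ for $\gamma\le2$. Therefore
\begin{equation}
|(f_N^+)''|\le K^2\Gamma+4\sum_{m\ge1}(20K\Gamma C_2)^m .
\end{equation}
Taking $C_2\ge1$ and $\Gamma_0=1/(40KC_2)$ proves the second part of (\ref{xor}).

\begin{thebibliography}{99}
\bibitem{KN} T. Kadowaki and H. Nishimori, Phys. Rev. E \textbf{58}, 5355 (1998).
\bibitem{Farhi} E. Farhi, J. Goldstone, S. Gutmann, J. Lapan, A. Lundgren, and D. Preda, Science \textbf{292}, 472 (2001).
\bibitem{MZ} R. Monasson and R. Zecchina, Phys. Rev. E \textbf{56}, 1357 (1997).
\bibitem{MPZ} M. M\'ezard, G. Parisi, and R. Zecchina, Science \textbf{297}, 812 (2002).
\bibitem{Friedgut} E. Friedgut, J. Amer. Math. Soc. \textbf{12}, 1017 (1999).
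\bibitem{DSS} J. Ding, A. Sly, and N. Sun, Ann. of Math. \textbf{196}, 1 (2022).
\bibitem{Carenini} G. Carenini, Electronic Colloquium on Computational Complexity, Report 229 (2026).
\bibitem{OpenAI} OpenAI, \emph{A limiting satisfiability threshold for every fixed clause size}, preprint (2026).
\bibitem{Panchenko} D. Panchenko, \emph{The satisfiability threshold for random $K$-SAT and the zero-temperature M\'ezard--Parisi formula}, arXiv:2611.35973.
\bibitem{KS} S. Knysh and V. N. Smelyanskiy, \emph{Statistical mechanics of the quantum $K$-satisfiability problem}, Phys. Rev. E \textbf{78}, 061128 (2008).
\bibitem{AKR} B. Altshuler, H. Krovi, and J. Roland, Proc. Natl. Acad. Sci. USA \textbf{107}, 12446 (2010).
\bibitem{FSZ} L. Foini, G. Semerjian, and F. Zamponi, Phys. Rev. Lett. \textbf{105}, 167204 (2010).
\bibitem{JKSZ} T. J\"org, F. Krzakala, G. Semerjian, and F. Zamponi, Phys. Rev. Lett. \textbf{104}, 207206 (2010).
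\bibitem{Review} V. Bapst, L. Foini, F. Krzakala, G. Semerjian, and F. Zamponi, Phys. Rep. \textbf{523}, 127 (2013).
\bibitem{KZ} F. Krzakala and L. Zdeborov\'a, Europhys. Lett. \textbf{81}, 57005 (2008).
\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{GAL} R. L. Greenblatt, M. Aizenman, and J. L. Lebowitz, Phys. Rev. Lett. \textbf{103}, 197201 (2009).
\bibitem{PanDiff} D. Panchenko, Electron. Commun. Probab. \textbf{13}, 241 (2008).
\bibitem{BGGS} I. Bez\'akov\'a, A. Galanis, L. A. Goldberg, and D. \v{S}tefankovi\v{c}, \emph{Inapproximability of the independent set polynomial in the complex plane}, in Proc. 50th ACM STOC (2018).
\bibitem{KT} J. R. Kirkwood and L. E. Thomas, Commun. Math. Phys. \textbf{88}, 569 (1983).
\bibitem{DK} N. Datta and T. Kennedy, J. Stat. Phys. \textbf{108}, 373 (2002).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process} (Cambridge University Press, 2017), Chap.~4.
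\bibitem{FarhiXOR} E. Farhi, D. Gosset, I. Hen, A. W. Sandvik, P. Shor, A. P. Young, and F. Zamponi, Phys. Rev. A \textbf{86}, 052334 (2012).
\bibitem{Molloy} M. Molloy, Random Struct. Algorithms \textbf{27}, 124 (2005).
\bibitem{MRZ} M. M\'ezard, F. Ricci-Tersenghi, and R. Zecchina, J. Stat. Phys. \textbf{111}, 505 (2003).
\bibitem{DM} O. Dubois and J. Mandler, \emph{The 3-XORSAT threshold}, in Proc. 43rd IEEE FOCS (2002), p.~769.
\bibitem{PS} B. Pittel and G. B. Sorkin, Combin. Probab. Comput. \textbf{25}, 236 (2016).
\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. \textbf{6}, 695 (1996).
\end{thebibliography}

\end{document}
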